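# Minimax Rates for Constrained Estimators with Many Estimated Constraints

Claude

*Autonomous unpublished manuscript*

Li (2022) develops $\sqrt n$ inference for constrained estimators when either the number $m$ of estimated constraints is fixed or the population objective has zero gradient at the solution. We show that these restrictions cannot be dropped together. Our model is least squares in a fixed dimension $d$ with linear constraints on a grid. The constraint gradients form an extended Chebyshev system containing the constants, and the intercepts are $(s-1)$-fold integrals of a distribution function with bounded density. If the objective's gradient at the solution has norm at most $\Lambda\le1$, the minimax rate for estimating the solution is

$$n^{-1/2}\min\left\{m,\ (1+\Lambda\sqrt n)^{2/(4d-2s-3)}\right\}^{d-s-1/2}$$

for $s<d$, and $n^{-1/2}$ for $s\ge d$. The constrained estimator attains this rate. When the population constraints do not drift, its rate is never worse than $n^{-2/7}$, $n^{-2/5}$ and $n^{-1/2}$ for $s=1$, $s=2$ and $s\ge3$. For polynomial gradients, $d\ge3$ and fine grids, the first two rates occur at a fixed distribution with one active constraint, where the coverage of proximal bootstrap confidence balls tends to zero.

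Keywords: constrained optimization, many constraints, minimax lower bound, proximal bootstrap, stochastic dominance

## 1 Introduction

This paper asks how far the theory of the proximal bootstrap in Li (2022) can be extended. Theorem 2 of that paper treats a fixed number of estimated constraints and lets the gradient $l(\beta_0)$ of the population objective be nonzero. Remark 6 and Section 5.2.3 let the number of constraints grow, but only when $l(\beta_0)=0$. A theory covering both features would be useful, because capacity and dominance constraints come in large families and are imposed precisely when they are expected to change the solution.

We show that no general $\sqrt n$ theory covers both, for any estimator. Our model is favorable in the usual respects. The Hessian is the identity, the constraints are linear with known gradients, and any $d$ of these gradients are linearly independent. All intercepts are estimated at the $\sqrt n$ rate simultaneously, with no $\log m$ factor. The lower bound uses only distributions that satisfy the Linear Independence Constraint Qualification (LICQ) and strict complementarity.

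We find the minimax rate in this model up to constants, jointly in the sample size $n$, the number of constraints $m$, and the bound $\Lambda\le1$ on $\|l(\beta_0)\|$. For dominance constraints of order $s<d$, uniform $\sqrt n$ estimation is possible if and only if $\min\{m,\Lambda\sqrt n\}$ is bounded. With many constraints and $\Lambda=1$, the rate is $n^{-(d-1)/(4d-2s-3)}$. We also find the worst rate of the constrained estimator under non-drifting asymptotics, with matching examples for polynomial gradients. That rate stops deteriorating at $d=3$.

Earlier work gives the two ends of this range. Perturbation bounds in the supremum norm yield $n^{-1/4}$; see Bonnans and Shapiro (2000). Lipschitz stability of semi-infinite programs is known under further local conditions (Shapiro (1994), Cánovas et al. (2007)). For dominance constraints, Dentcheva and Römisch (2013) study stability and obtain a limit theorem for the optimal value. Local minimax bounds appear in Duchi and Ruan (2021) for finitely many known constraints, and in Yang and Yuan (2026) for linear stochastic optimization. Fry (2026) gives uniformly valid tests under non-random constraints.

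The closest statistical results we know are those of Menzel (2014), who finds slower than parametric rates for identified sets defined by many moment inequalities, and the cube root theory of Chernoff (1964) and Kim and Pollard (1990). Our case $d=2$, $s=1$ is a cube root problem of that familiar kind, and Theorem 1 uses their idea of dominating the noise by a drift. The perturbation method in our lower bound is also standard (Tsybakov (2009)). To our knowledge, the rates for $d\ge3$, their dependence on $m$ and $\Lambda$, and the threshold $s=d$ are new for constrained estimation.

Section 2 presents the model and the results, first for non-drifting constraints and then uniformly. Section 3 works through examples, and Section 4 concludes. Section 5 contains the proofs.

## 2 Many Estimated Constraints

### 2.1 Notation

Fix integers $d\ge2$ and $s\ge1$, and write

$$k=d-1,\qquad \kappa=\min\{k,2\}.$$

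A prime denotes a transpose and $g^{(i)}$ a derivative. The operator $I$ integrates from zero: $Ig(t)=\int_0^tg$. The total variation of a signed measure $\nu$ is $|\nu|$. Constants $K$ and $c$ are positive, may change between occurrences, and depend only on $d$, $s$ and the function $\phi$ below unless stated otherwise. We write $\asymp$ for equality up to such constants.

### 2.2 The Model

We observe i.i.d. pairs $(Y_i,X_i)$, $i\le n$. Let $\mathcal P$ be the class of distributions under which $Y\in\mathbb R^d$ has a mean $\mu$ with $E\|Y-\mu\|^2\le d$, and $X\ge0$ has a density bounded by 2. Let $D$ and $D_n$ be the population and empirical distribution functions of $X$, and put $b=I^{s-1}D$ and $b_n=I^{s-1}D_n$. The sample objective and constraints are

$$\hat Q_n(\beta)=\tfrac12\|\beta-\bar Y_n\|^2,\qquad f_{nj}(\beta)=b_n(j/m)-\beta'\phi(j/m)\le0,\quad j=1,\dots,m.$$

**Assumption 1.** *The known function $\phi:[0,1]\to\mathbb R^d$ is $k$ times continuously differentiable, and $\iota'\phi\equiv1$ for some $\iota\in\mathbb R^d$. For every $\beta\ne0$, the function $\beta'\phi$ has at most $k$ zeros, counted with multiplicity.*

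This says that $\phi$ is an extended Chebyshev system (Karlin and Studden (1966)). The leading example is $\phi(t)=(1,t,\dots,t^k)'$, which we call the polynomial case. Assumption 1 is maintained throughout.

Let $\pi(y,g)$ be the Euclidean projection of $y$ on

$$C(g)=\{\beta:\beta'\phi(j/m)\ge g(j/m),\ j=1,\dots,m\}.$$

This set contains all large multiples of $\iota$. The target and the constrained estimator are

$$\beta_0=\pi(\mu,b),\qquad \hat\beta_n=\pi(\bar Y_n,b_n),$$

and $l(\beta_0)=\beta_0-\mu$. By the KKT conditions, a feasible $\beta$ equals $\pi(y,g)$ if and only if $\beta-y=\int\phi\,d\lambda$ for a nonnegative measure $\lambda$ on the active grid points. We call $\lambda$ a multiplier.

Let $\mathcal P(m,\Lambda)$ consist of the distributions in $\mathcal P$ with $\|l(\beta_0)\|\le\Lambda$. For an integer $q\ge s$, define

$$h_q=\max\left\{\frac1m,\ (1+\Lambda\sqrt n)^{-2/(4q-2s+1)}\right\},\qquad \rho_q=\rho_q(\Lambda)=n^{-1/2}h_q^{\,s-q-1/2}.$$

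For $q<s$, put $\rho_q=n^{-1/2}$. For $q\ge s$, the definition gives

$$\Lambda\le\rho_qh_q^{-q}\quad\text{whenever }h_q>1/m.\tag{1}$$

### 2.3 Non-drifting Constraints

The first theorem bounds the error when the locations of the binding population constraints stay fixed.

**Theorem 1.** *For every finite $T\subset[0,1]$ there is a constant $K_T$ with the following property. For all $n$, $m$, $\Lambda$ and every $P\in\mathcal P(m,\Lambda)$ that has a multiplier supported in $T$,*

$$E\|\hat\beta_n-\beta_0\|\le K_T\,\rho_\kappa.$$

**Remark 1.** Suppose $P$ is fixed, the grids are nested, and $\beta_0$ does not change with $n$. Then no population constraint drifts. A multiplier for the first grid is a multiplier for every later grid, so Theorem 1 applies with a single $T$.

Now let stars denote multinomial bootstrap quantities. Let $\alpha_n\to0$ with $\sqrt n\alpha_n\to\infty$, and put

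$$y^*=\alpha_n\sqrt n(\bar Y_n^*-\bar Y_n),\qquad g^*=b_n+\alpha_n\sqrt n(b_n^*-b_n).$$

Started at $\hat\beta_n$, the proximal bootstrap in equation (1) of Li (2022) is $\hat\beta_n^*=\pi(\hat\beta_n+y^*,g^*)$. Its objective includes the fluctuation of the gradient but not the gradient itself. Adding that term gives $\hat\beta_n^*=\pi(\bar Y_n+y^*,g^*)$, the numerical bootstrap of Hong and Li (2020) applied to this program. For either version, define

$$S_n=\{\beta:\sqrt n\|\beta-\hat\beta_n\|\le\hat c^*_{1-\alpha}\},$$

where $\hat c^*_{1-\alpha}$ is the conditional $1-\alpha$ quantile of $\|\hat\beta_n^*-\hat\beta_n\|/\alpha_n$.

**Theorem 2.** *Consider the polynomial case with $s\le\kappa$, and put $\gamma=\kappa/(4\kappa-2s+1)$. Let $m=m_n\ge2$ be powers of two with $m/n^{1/3}\to\infty$. There is a fixed $P\in\mathcal P$ for which $\beta_0$ does not depend on $n$, exactly one population constraint is active, $\|l(\beta_0)\|=1$, and the following hold.*

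*(i) $n^\gamma\|\hat\beta_n-\beta_0\|$ is bounded above and bounded away from zero in probability.*

*(ii) $P(\beta_0\in S_n)\to0$ for both versions of the bootstrap, every $\alpha\in(0,1)$, and every $\alpha_n\to0$ with $\sqrt n\alpha_n\to\infty$.*

**Remark 2.** Here $\rho_\kappa\asymp n^{-\gamma}$, so the exponents in Theorem 1 cannot be improved. Part (ii) shows that Remark 6 of Li (2022) does not extend to $l(\beta_0)\ne0$, even at a fixed distribution satisfying LICQ and strict complementarity.

### 2.4 Uniformity

Our main result applies to all estimators and all confidence sets.

**Theorem 3.** *The following hold for all $n\ge1$, $m\ge1$ and $\Lambda\in[0,1]$.*

*(i) With the infimum taken over all estimators,*

$$c\rho_k\le\inf_{\tilde\beta}\sup_{P\in\mathcal P(m,\Lambda)}E\|\tilde\beta-\beta_0\|\le\sup_{P\in\mathcal P(m,\Lambda)}E\|\hat\beta_n-\beta_0\|\le K\rho_k.$$

*(ii) For every confidence set $S$ and every $\eta>0$, some $P\in\mathcal P(m,\Lambda)$ satisfies*

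$$P\left(\beta_0\in S,\ \operatorname{diam}S\le\eta\rho_k\right)\le K\sqrt\eta.$$

*(iii) Let $\hat\Lambda=\|\hat\beta_n-\bar Y_n\|$ and $\alpha\in(0,1)$. For a suitable constant $K_0$, the ball with center $\hat\beta_n$ and radius $K_0\alpha^{-2}\rho_k(\hat\Lambda)$ has coverage at least $1-\alpha$ on $\mathcal P(m,1)$. Its expected diameter on $\mathcal P(m,\Lambda)$ is at most $K\alpha^{-2}\rho_k(\Lambda)$.*

*The lower bounds in (i) and (ii) remain true when $P$ must satisfy LICQ and strict complementarity.*

**Remark 3.** The rate can be read from a cluster of $d$ active constraints with spacing $h$. Their intercepts can be moved by $a\asymp n^{-1/2}h^{s-1/2}$ without being reliably detected. This moves the solution by $ah^{-k}$ and the multipliers by $ah^{-2k}$. The constraints stay active as long as $ah^{-2k}$ is small relative to $\Lambda$, and the grid requires $h\ge1/m$. The smallest spacing compatible with both conditions is of order $h_k$.

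**Remark 4.** For $3\le s<d$, the estimator is $\sqrt n$-consistent in every non-drifting problem of Remark 1. Yet with fine grids and $\Lambda=1$, every uniformly valid confidence set has a polynomially larger worst-case diameter.

One might hope to restore the $\sqrt n$ rate by assuming a smooth density and smoothing the constraints. For an integer $N\ge1$, let $\mathcal P_N(m,\Lambda)$ be the subclass in which $X$ has a density $p$ on $[0,2]$ with $|p^{(N)}|\le1$ there.

**Theorem 4.** *Consider the polynomial case with $s<d$ and $\Lambda\in[0,1]$. Up to constants that also depend on $N$, the minimax risk over $\mathcal P_N(m,\Lambda)$ is*

$$n^{-1/2}\max\left\{h_k,\ n^{-1/(2N+1)}\right\}^{s-k-1/2}.$$

**Remark 5.** The first $2d-s-2$ derivatives of the density do not improve the rate at all. Beyond that, with fine grids and $\Lambda=1$, the rate equals the classical one for estimating the $(k-s)$th derivative of a density at a point (Stone (1980)). No finite $N$ gives $n^{-1/2}$.

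## 3 Examples

Suppose $X$ is the time at which a unit of demand arrives and $\beta'\phi(t)$ is a polynomial schedule of cumulative capacity. With $s=1$, the program finds the schedule whose coefficients are nearest to the preferred ones, $\mu$, among those that cover cumulative demand at $m$ dates. With $s=2$, the constraints bound the expected shortfalls $E(t-X)_+$. In general, $b$ is the function that defines stochastic dominance of order $s$.

Table 1 lists the exponent $\gamma$ in the rate $n^{-\gamma}$ for fine grids and $\Lambda=1$. The entries follow from Theorems 1–3 and are not simulated.

Table 1: Minimax exponents, with the worst non-drifting exponent of $\hat\beta_n$ in parentheses

| | $s=1$ | $s=2$ | $s=3$ | $s=4$ |
|---|---|---|---|---|
| $d=2$ | 1/3 (1/3) | 1/2 (1/2) | 1/2 (1/2) | 1/2 (1/2) |
| $d=3$ | 2/7 (2/7) | 2/5 (2/5) | 1/2 (1/2) | 1/2 (1/2) |
| $d=4$ | 3/11 (2/7) | 1/3 (2/5) | 3/7 (1/2) | 1/2 (1/2) |
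| $d=5$ | 4/15 (2/7) | 4/13 (2/5) | 4/11 (1/2) | 4/9 (1/2) |

A slowly growing number of constraints is enough to reach the minimax exponents. For a cubic schedule with $s=1$ and $\Lambda=1$, the minimax risk has order $m^{5/2}/\sqrt n$ until $m$ reaches $n^{1/11}$. It has order $n^{-3/11}$ from then on.

## 4 Conclusion

A growing number of estimated constraints and a nonzero population gradient are each compatible with $\sqrt n$ estimation in our model. Together they are not, uniformly over the model, unless the order of dominance is at least the number of parameters. The constrained estimator attains the resulting minimax rate without knowing the size of the gradient. Bootstrap confidence balls scaled for the $\sqrt n$ rate can have coverage tending to zero. The valid confidence ball in Theorem 3 has optimal order, but we have not optimized its constant.

## 5 Appendix

### 5.1 Proofs of Theorems

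The proofs use Lemmas 5.1–5.5 in Subsection 5.2. Write $U=D_n-D$ and $G=I^{s-1}U$. For an interval $J$, let $\omega(J)=\sup_{x,y\in J}|U(x)-U(y)|$. Put

$$r=\|\pi(\mu,b+G)-\pi(\mu,b)\|.$$

Projections are nonexpansive, so $\|\hat\beta_n-\beta_0\|\le r+\|\bar Y_n-\mu\|$. It therefore suffices to prove the upper bounds for $r$.

Given a population multiplier $\lambda$, Lemma 5.1 supplies a signed measure $\nu$ on the grid. It has at most $d$ atoms, its negative atoms lie in $\operatorname{supp}\lambda$, and

$$r^2\le\int G\,d\nu,\qquad\Big\|\int\phi\,d\nu\Big\|=r,\qquad|\nu|\le K(\Lambda+r).\tag{2}$$

If $\nu\ge0$, then $|\nu|=\iota'\int\phi\,d\nu\le Kr$, and (2) gives $r\le K\|U\|_\infty$. All bounds on $r$ below then hold trivially, so we may assume that $\nu$ has a negative atom.

#### 5.1.1 Proof of Theorem 1

Since $T$ has finitely many subsets, we may take $T=\operatorname{supp}\lambda$. Partition $[0,1]$ into intervals $V_\tau$, $\tau\in T$, each a relative neighborhood of $\tau$. Apply Lemma 5.3 to the functions $\pm1$, $\pm(t-\tau)$ and $|t-\tau|^\kappa$, each multiplied by the indicator of $V_\tau$. This gives

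$$|\nu(V_\tau)|+\Big|\int_{V_\tau}(t-\tau)\,d\nu\Big|+\int_{V_\tau}|t-\tau|^\kappa d\nu\le K_Tr.\tag{3}$$

On $V_\tau$, write

$$G(t)=G(\tau)+a_\tau(t-\tau)+R_\tau(t),$$

where $a_\tau=0$ if $s=1$ and $a_\tau=I^{s-2}U(\tau)$ otherwise. Both $|G(\tau)|$ and $|a_\tau|$ are at most $\|U\|_\infty$. Also $R_\tau(\tau)=0$, and $\nu\ge0$ on $V_\tau\setminus\{\tau\}$.

If $s>\kappa$, then $|R_\tau(t)|\le2\|U\|_\infty|t-\tau|^\kappa$. Equations (2) and (3) give $r\le K_T\|U\|_\infty$, and Lemma 5.4 finishes this case.

If $s\le\kappa$, fix $h\in(0,1]$ and define

$$Z=\sum_{\tau\in T}\sum_{j\ge0}2^{-j\kappa}(2^jh)^{s-1}\,\omega\big([\tau-2^jh,\tau+2^jh]\big).$$

For $|t-\tau|\le2^jh$ we have $|R_\tau(t)|\le2^{j\kappa}Z$. Taking the least such $j$,

$$|R_\tau(t)|\le Z+4Zh^{-\kappa}|t-\tau|^\kappa.\tag{4}$$

Substitution in (2) and (3) yields $r^2\le K_Tr(\|U\|_\infty+Zh^{-\kappa})+K(\Lambda+r)Z$. Hence

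$$r\le K_T\left(\|U\|_\infty+Zh^{-\kappa}+\sqrt{\Lambda Z}\right).\tag{5}$$

This inequality is deterministic and holds for any bounded measurable $U$.

Take $h=h_\kappa$. Since $s-1/2<\kappa$, Lemma 5.4 gives

$$EZ\le K_Tn^{-1/2}h^{s-1/2}=K_Th^\kappa\rho_\kappa.$$

If $h>1/m$, then (1), (5) and Jensen's inequality give $Er\le K_T\rho_\kappa$. If $h=1/m$, every grid point other than $\tau$ has $|t-\tau|\ge h$. The first term in (4) can then be absorbed in the second, which removes $\sqrt{\Lambda Z}$ from (5). The same bound follows. ∎

#### 5.1.2 Proof of Theorem 2

*The distribution.* Let $\tau=1$ if $\kappa=1$ and $\tau=1/2$ if $\kappa=2$. Put $\sigma(t)=(t-\tau)^4/24$. Give $X$ the density $1/2-\sigma^{(s)}$ on $[0,1]$, which lies in $[1/3,2/3]$, and spread the remaining mass uniformly on $(1,2]$.

On $[0,1]$, the function $b+\sigma$ has $s$th derivative $1/2$. It therefore equals $\beta_0'\phi$ for some $\beta_0$. Let $Y\sim N(\mu,I_d)$ be independent of $X$, with

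$$\mu=\beta_0-\lambda_0\phi(\tau),\qquad\lambda_0=1/\|\phi(\tau)\|.$$

On every grid, $\beta_0$ is the solution, the slack is $\sigma$, and only the constraint at $\tau$ is active.

Write $h=h_\kappa$. We have $mh\to\infty$, $nh\to\infty$, $h^\kappa\asymp n^{-\gamma}$ and $n^{-1/2}h^{s-1/2}\asymp h^{2\kappa}$.

*Part (i).* The upper bound is Theorem 1. Let $\Delta=\hat\beta_n-\beta_0$. Since $\|\bar Y_n-\mu\|=o_P(h^\kappa)$, it suffices to show that for every $\eta_n\to0$ the event

$$\mathcal A_n=\{\|\Delta\|+\|\bar Y_n-\mu\|\le\eta_nh^\kappa\}$$

has probability tending to zero.

A sample multiplier $\hat\lambda$ satisfies $\int\phi\,d\hat\lambda=\lambda_0\phi(\tau)+\Delta-(\bar Y_n-\mu)$. On $[0,1]$, both $1$ and $|t-\tau|^\kappa$ are polynomials of degree at most $k$. Thus on $\mathcal A_n$, for large $n$,

$$|\hat\lambda|\ge\lambda_0/2,\qquad\int|t-\tau|^\kappa d\hat\lambda\le K\eta_nh^\kappa.$$

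Some grid point $\hat t$ that is active in the sample therefore satisfies $|\hat t-\tau|\le\delta_n:=K\eta_n^{1/\kappa}h=o(h)$.

Define $\nabla_ug(t)=g(t-u)-g(t)$ if $\kappa=1$, and $\nabla_ug(t)=g(t-u)-2g(t)+g(t+u)$ if $\kappa=2$. Fix $x\in(0,1]$, and let $u$ be a multiple of $1/m$ with $u/h\to x$. The sample slack $\sigma+\Delta'\phi-G$ is nonnegative on the grid and zero at $\hat t$. Hence on $\mathcal A_n$, for large $n$,

$$\nabla_uG(\hat t)\le\nabla_u(\sigma+\Delta'\phi)(\hat t)\le Ku^4+K\eta_nh^\kappa u^\kappa.$$

By Lemma 5.4, the expectation of $\sup_{|t-\tau|\le\delta_n}|\nabla_uG(t)-\nabla_uG(\tau)|$ is $O(\sqrt{\delta_n/n})$ if $s=1$, and $O(\delta_n\sqrt{h/n})$ if $s=2$. Both are $o(h^{2\kappa})$. So on $\mathcal A_n$,

$$\xi_n(x):=\frac{\nabla_uG(\tau)}{n^{-1/2}u^{s-1/2}}\le K+o_P(1),\tag{6}$$

where $K$ does not depend on $x$.

With $P_n$ the empirical measure, $\xi_n(x)=\sqrt{n/u}\,(P_n-P)\zeta((X-\tau)/u)$. Here $\zeta(z)$ equals $-1_{(-1,0]}$, $1_{(0,1]}-1_{(-1,0]}$ or $(1-|z|)_+$ when $(\kappa,s)$ is $(1,1)$, $(2,1)$ or $(2,2)$. By the Lindeberg theorem, the finite-dimensional distributions of $\xi_n$ converge to centered Gaussian laws with covariance

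$$\frac1{2\sqrt{xy}}\int\zeta(z/x)\zeta(z/y)\,dz.$$

The variance is a positive constant, and for $x<y$ the covariance is at most $\sqrt{x/y}$ in absolute value.

Apply (6) at $x=\epsilon,\epsilon^2,\dots,\epsilon^L$. Let $n\to\infty$ and then $\epsilon\to0$, so that the limiting coordinates become independent. We obtain $\limsup P(\mathcal A_n)\le p_*^L$ for a constant $p_*<1$. Since $L$ is arbitrary, (i) follows.

*Part (ii).* The point $\hat\beta_n+\iota\sup_{[0,1]}|g^*-b_n|$ belongs to $C(g^*)$. For the proximal version, this gives

$$\|\hat\beta_n^*-\hat\beta_n\|\le\|y^*\|+\|\iota\|\sup_{[0,1]}|g^*-b_n|.$$

The right side has expectation $O(\alpha_n)$. By Markov's inequality, $S_n$ has radius $O_P(n^{-1/2})$.

For the numerical version, apply (5) with $U$ replaced by $U+\alpha_n\sqrt n(D_n^*-D_n)$. Use the first inequality of Lemma 5.4 conditionally on the data, followed by Jensen's inequality. The new function has expected supremum $O(\alpha_n)$ and expected oscillation at most $K\alpha_n\sqrt{|J|}$ on any interval $J$.

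Choosing $h=\alpha_n^{2/(4\kappa-2s+1)}$ in (5) gives $E\|\hat\beta_n^*-\beta_0\|=O(\alpha_n^{2\gamma})$. Also $E\|\hat\beta_n-\beta_0\|=O(n^{-\gamma})=o(\alpha_n^{2\gamma})$. The radius of $S_n$ is therefore

$$O_P\big(\alpha_n^{2\gamma-1}n^{-1/2}\big)=O_P\big((\sqrt n\alpha_n)^{2\gamma-1}n^{-\gamma}\big).$$

Since $2\gamma<1$, both radii are $o_P(n^{-\gamma})$. Part (i) now implies (ii). ∎

#### 5.1.3 Proof of Theorem 3

Write $\rho=\rho_k$. When $s\le k$, write $h=h_k$ and note that $h\ge(2\sqrt n)^{-2/3}$.

*Upper bound in (i).* Suppose first that $s>k$. The divided differences of $G$ of order at most $k$ are bounded by $K\|U\|_\infty$, as follows from Lemma 5.5(b) by letting $u\to0$. Lemma 5.2 and (2) give $r\le K\|U\|_\infty$, as required.

Now let $s\le k$. By Carathéodory's theorem, choose a nonrandom $\lambda$ with at most $d$ atoms. The support of $\nu$ contains some $\tau\in\operatorname{supp}\lambda$. This ties $\nu$ to one of $d$ nonrandom locations, which is what avoids a logarithmic loss.

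For $j\ge0$, put

$$W_j=2^jh,\qquad u_j=2^{-j/(4k)}h,$$

$$A_{\tau j}=\frac{u_j^{s-k}}{W_j}\,\omega\big([\tau-W_j,\tau+2W_j]\big),\qquad B_{\tau j}=u_j^{s-1}\sup_{|t-\tau|\le W_j}\omega\big([t,t+u_j]\big).$$

Let $j$ be the least index for which the support of $\nu$ has diameter at most $W_j$. Then $W_j\le2$. Let $G_{u_j}$ be the smoothed function of Lemma 5.5. Its divided differences on the support of $\nu$ obey the following bounds.

- Those of order below $s$ are at most $K\|U\|_\infty$, by part (b).
- Those of orders $s,\dots,k-1$ are at most $KW_jA_{\tau j}\le KA_{\tau j}$, by part (c).
- If $j=0$, the one of order $k$ is at most $KA_{\tau0}$, again by part (c).
- If $j\ge1$, the one of order $k$ is a difference of two divided differences of order $k-1$, divided by a number exceeding $W_j/2$. It is at most $KA_{\tau j}$, by part (d).

Lemma 5.2 gives

$$\int G_{u_j}\,d\nu\le Kr(\|U\|_\infty+A_{\tau j}).$$

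By Lemma 5.5(a), $|G-G_{u_j}|\le KB_{\tau j}$ on the support of $\nu$. We can bound the integral of this remainder using either $|\nu|$ or the last part of Lemma 5.2:

$$\int(G-G_{u_j})\,d\nu\le KB_{\tau j}\min\{\Lambda+r,\ m^kr\}.$$

Let $A$ and $B$ be the sums of $A_{\tau j}$ and $B_{\tau j}$ over $\tau\in\operatorname{supp}\lambda$ and all $j$ with $W_j\le2$. From (2),

$$r\le K\left(\|U\|_\infty+A+\min\left\{m^kB,\ B+\sqrt{\Lambda B}\right\}\right).\tag{7}$$

Lemma 5.4 gives

$$EA_{\tau j}\le Kn^{-1/2}u_j^{s-k}W_j^{-1/2}\le K\rho\,2^{-j/4}.$$

For $B_{\tau j}$, note that $u_j\ge h(h/2)^{1/4}\ge c/n$. Every interval in the supremum lies in one of at most $KW_j/u_j\le K4^j$ fixed intervals of length $2u_j$. Bounding the maximum through moments of order $32k$,

$$EB_{\tau j}\le Kn^{-1/2}u_j^{s-1/2}\,4^{j/(32k)}\le Kh^k\rho\,2^{-j/(16k)}.$$

Thus $EA\le K\rho$ and $EB\le Kh^k\rho$. If $h=1/m$, use the first term of the minimum in (7). Otherwise use the second, together with (1). In both cases $Er\le K\rho$.

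*A least favorable family.* We construct distributions $P_\theta\in\mathcal P(m,\Lambda)$, $\theta\in[0,1]$, that satisfy LICQ and strict complementarity. Their solutions $\beta^\theta$ and $n$-fold products will obey

$$\beta^\theta=\beta^0+\theta c_0\rho v,\qquad E_{P_0}\big(dP_\theta^n/dP_0^n\big)^2\le3,\tag{8}$$

for a unit vector $v$ and a small constant $c_0>0$.

Let $h_*$ be a small constant, specified below. If $s>k$ or $h\ge h_*$, then $\rho\le Kn^{-1/2}$. Take $X$ uniform on $[0,2]$ and, independently, $Y\sim N(M\iota+\theta c_0\rho v,I_d)$. For large $M$ no constraint is active, and (8) holds for small $c_0$.

Suppose now that $s\le k$ and $h<h_*$. We proceed in three steps.

*Step 1: a base density.* Choose a unit vector $v$ such that $w=v'\phi$ has a zero of order $k$ at 0. By Assumption 1 it has no other zero, so we may take $w>0$ on $(0,1]$. Also $|w^{(i)}(t)|\le Kt^{k-i}$ for $i\le k$.

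By Lemma 5.2, some function in the span of $\phi$ has derivatives of orders below $s$ equal to zero at 0, and $s$th derivative equal to one. Add a large multiple of $w$ and rescale. This produces a function $g$ in the span with those same derivatives at 0, and with $g>0$ on $(0,1]$.

Choose $\delta_1\in(0,1/2]$ such that $1/2\le g^{(s)}\le3/2$ on $[0,\delta_1]$. Then choose $\delta\in(0,\delta_1]$ with $2\delta\le\min_{[\delta_1,1]}g$. Let $p^\circ$ equal $g^{(s)}$ on $[0,\delta]$ and zero on $(\delta,1]$, with its remaining mass uniform on $(1,2]$.

The function $b^\circ=I^sp^\circ$ equals $g$ on $[0,\delta]$. It is at most $g$ on $[0,\delta_1]$, because $p^\circ\le g^{(s)}$ there. On $[\delta_1,1]$ we have $b^\circ\le2\delta\le g$.

*Step 2: the perturbation.* Set $h_*=\delta/(2d+2)$, and let $\bar h\in[h,2h]$ be a multiple of $1/m$. Fix a smooth $\chi:\mathbb R\to[0,1]$ with compact support in $(0,d+1)$ that equals one exactly at $1,\dots,d$. Define

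$$z_\theta=c_0\rho(\bar h^k+\theta w),\qquad(\beta^\theta)'\phi=g+z_\theta,\qquad p_\theta=p^\circ+\big(z_\theta\,\chi(\cdot/\bar h)\big)^{(s)}.$$

The perturbation of the density integrates to zero and is supported in $[0,(d+1)\bar h]\subset[0,\delta]$. By Leibniz's rule, its absolute value is at most

$$Kc_0\rho h^{k-s}=Kc_0(nh)^{-1/2}.$$

Since $nh\ge1/2$, for small $c_0$ each $p_\theta$ is a density bounded by 2 and at least $1/4$ on $[0,\delta]$. Moreover $\int(p_\theta-p_0)^2/p_0\le Kc_0^2/n\le1/n$. The second moment of the likelihood ratio for $n$ observations is therefore at most $(1+1/n)^n\le3$.

Under $p_\theta$, the slack of $\beta^\theta$ is

$$(g-b^\circ)+z_\theta\big(1-\chi(\cdot/\bar h)\big).$$

It is nonnegative and vanishes exactly at the $d$ grid points $\bar h,\dots,d\bar h$. In particular, LICQ holds.

*Step 3: optimality.* Since $1+\Lambda\sqrt n\ge h^{-(2k-s+1/2)}\ge2$, we have $\rho h^{-k}\le2\Lambda$. Put

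$$\bar\lambda=\frac{\Lambda}{2d\max_t\|\phi(t)\|},\qquad\mu=\beta^0-\bar\lambda\sum_{i=1}^d\phi(i\bar h).$$

Under every $P_\theta$, let $Y\sim N(\mu,I_d)$ be independent of $X$. Write $\beta^\theta-\mu=\sum_i\lambda_i(\theta)\phi(i\bar h)$. The last part of Lemma 5.2 gives

$$|\lambda_i(\theta)-\bar\lambda|\le Kc_0\rho h^{-k}\le2Kc_0\Lambda\le\bar\lambda/2$$

for small $c_0$. All $d$ multipliers are positive, so $\beta^\theta$ is the solution and strict complementarity holds. Also $\|\beta^\theta-\mu\|\le\Lambda$. This establishes (8).

*Part (ii) and the lower bound in (i).* Let $\mathcal B_\theta=\{\beta^\theta\in S,\ \operatorname{diam}S\le\eta\rho\}$. For each sample, the set of $\theta$ for which $\mathcal B_\theta$ occurs has Lebesgue measure at most $\eta/c_0$. By (8) and Cauchy–Schwarz,

$$\int_0^1P_\theta(\mathcal B_\theta)\,d\theta\le\Big(3\int_0^1P_0(\mathcal B_\theta)\,d\theta\Big)^{1/2}\le\sqrt{3\eta/c_0}.$$

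This proves (ii). Apply it with $\eta=c_0/12$ to the ball of radius $\eta\rho/2$ around any estimator. For some $\theta$, the error exceeds $c_0\rho/24$ with probability at least $1/2$.

*Part (iii).* Let $\Lambda_P=\|l(\beta_0)\|$. Then $\Lambda_P$ is the distance from $\mu$ to $C(b)$, and $\hat\Lambda$ is the distance from $\bar Y_n$ to $C(b_n)$. Translation by $\iota\|U\|_\infty$ maps each of these sets into the other. Hence

$$V=1+\sqrt n\,|\hat\Lambda-\Lambda_P|$$

has expectation at most $K$. The definition of $\rho_k$ gives $V^{-1}\le\rho_k(\hat\Lambda)/\rho_k(\Lambda_P)\le V$, which bounds the expected diameter.

By (i) and Markov's inequality, with probability at least $1-\alpha$ we have both $V\le2K/\alpha$ and $\|\hat\beta_n-\beta_0\|\le2K\rho_k(\Lambda_P)/\alpha$. Coverage follows with $K_0=4K^2$. ∎

#### 5.1.4 Proof of Theorem 4

Let $\tilde h=\max\{h_k,n^{-1/(2N+1)}\}$ and $\tilde\rho=n^{-1/2}\tilde h^{s-k-1/2}$.

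For the lower bound, repeat the preceding construction with $\tilde h$ and $\tilde\rho$ in place of $h$ and $\rho$. That construction uses only $h\ge h_k$. In Step 1, take $p^\circ=1/2$ on $[0,2]$, $g=b^\circ=t^s/(2\,s!)$, $w=t^k$ and $\delta=1/2$. The $N$th derivative of the density perturbation is at most $Kc_0n^{-1/2}\tilde h^{-N-1/2}\le Kc_0$. For small $c_0$, the family lies in $\mathcal P_N(m,\Lambda)$.

For the upper bound, if $N\le2k-s$ or $\tilde h=h_k$, then $\tilde h\asymp h_k$ and Theorem 3 applies. Otherwise $\tilde h=n^{-1/(2N+1)}$ and $N+s>k$. Replace $b_n$ by its smoothed version at bandwidth $\tilde h$, using a kernel as in Lemma 5.5 with $N+s$ vanishing moments.

The error in the intercepts is now $G_{\tilde h}+(b_{\tilde h}-b)$, and (2) holds with this function in place of $G$. By Taylor's theorem, the derivatives of $b_{\tilde h}-b$ of order at most $k$ are bounded on $[0,1]$ by $K\tilde h^{N+s-k}=K\tilde\rho$. Treat $G_{\tilde h}$ as in the proof of (7), with $u_j=\tilde h$ for every $j$ and no remainder. This gives $r\le K(\|U\|_\infty+A+\tilde\rho)$ with $EA\le K\tilde\rho$. ∎

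### 5.2 Additional Results

#### 5.2.1 Reduction to $d$ Constraints

The first lemma passes to a linearly independent subsystem, a device familiar from proofs of the error bound of Hoffman (1952). What matters here is that it also preserves signs and total mass.

**Lemma 5.1.** *Let $\beta=\pi(\mu,b)$ have multiplier $\lambda$. For any function $G$, let $\tilde\beta=\pi(\mu,b+G)$ and $r=\|\tilde\beta-\beta\|$. There is a signed measure $\nu$ on the grid with at most $d$ atoms, whose negative atoms lie in $\operatorname{supp}\lambda$, such that*

$$\int\phi\,d\nu=\tilde\beta-\beta,\qquad|\nu|\le\|\iota\|(2\|\beta-\mu\|+r),\qquad r^2\le\int G\,d\nu.$$

Proof: Let $\tilde\lambda$ be a multiplier for $\tilde\beta$. The KKT conditions express $\tilde\beta-\beta$ as a nonnegative combination of the vectors $\phi(t)$, $t\in\operatorname{supp}\tilde\lambda$, and $-\phi(t)$, $t\in\operatorname{supp}\lambda$. The total weight is $\iota'(\tilde\beta-\mu)+\iota'(\beta-\mu)$.

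The linear program that minimizes the total weight among such representations has an optimal basic solution. That solution uses linearly independent vectors, and we let $\nu$ record its signed weights.

Feasibility and complementary slackness give $(\tilde\beta-\beta)'\phi\le G$ on $\operatorname{supp}\tilde\lambda$, and the reverse inequality on $\operatorname{supp}\lambda$. Hence $r^2=\int(\tilde\beta-\beta)'\phi\,d\nu\le\int G\,d\nu$. ∎

#### 5.2.2 Interpolation

Write $g[x_0,\dots,x_j]$ for a divided difference. For a scalar $g\in C^j$, it is continuous in the nodes, including repeated nodes. It equals $g^{(j)}(x)/j!$ for some $x$ in their convex hull (de Boor (2005)).

**Lemma 5.2.** *Any Hermite interpolation problem for $\beta'\phi$ with at most $d$ conditions has linearly independent coefficient rows. If $\nu$ is supported on $x_0<\dots<x_i$ with $i\le k$, then for every function $g$,*

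$$\Big|\int g\,d\nu\Big|\le K\Big\|\int\phi\,d\nu\Big\|\max_{j\le i}|g[x_0,\dots,x_j]|.$$

*If these points are at least $h\le1$ apart, then $|\nu|\le Kh^{-k}\|\int\phi\,d\nu\|$.*

Proof: For $(x_0,\dots,x_k)\in[0,1]^d$, consider the matrix with rows $\phi[x_0,\dots,x_j]'$, $j\le k$. A nonzero null vector $\beta$ would give $\beta'\phi$ at least $d$ zeros, so the matrix is nonsingular. This proves the first claim. By continuity and compactness, the inverse is uniformly bounded.

If $i<k$, add arbitrary nodes and prescribe zero for the additional divided differences. We obtain $\beta$ with $\beta'\phi=g$ on the support of $\nu$ and $\|\beta\|\le K\max_{j\le i}|g[x_0,\dots,x_j]|$. Now use $\int g\,d\nu=\beta'\int\phi\,d\nu$. For the last claim, let $g$ be the sign of $\nu$. ∎

When the negative atoms are confined to a fixed finite set, two derivatives suffice in every dimension.

**Lemma 5.3.** *Let $T\subset[0,1]$ be finite. Let $g$ be bounded on $[0,1]$, Lipschitz near $T$, and, if $d\ge3$, twice continuously differentiable near $T$. Then*

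$$\int g\,d\nu\le K_{T,g}\Big\|\int\phi\,d\nu\Big\|$$

*for every $\nu$ with at most $d$ atoms whose negative atoms lie in $T$.*

Proof: It suffices to find, for each set $S$ of at most $d$ points, a vector $\beta$ of uniformly bounded norm with $\beta'\phi\ge g$ on $S$ and equality on $S\cap T$.

Suppose the least such norm diverges along sets $S_a$, $a=1,2,\dots$. Pass to a subsequence along which the cardinality of $S_a$ is constant and its ordered points converge. Require also that $S_a\cap T$ is a fixed set $T_0$ occupying fixed positions in the order. Group the points by their limits. For the group with limit $x$, impose the following conditions on $w=\beta'\phi$.

1. If $x\notin T_0$, require $w(x)=\sup|g|+1$.
2. If $x\in T_0$ and the group has at most two points, require $w=g$ on the group.
3. If $x\in T_0$ and the group has at least three points, require $w(x)=g(x)$, $w^{(1)}(x)=g^{(1)}(x)$ and $w^{(2)}(x)=g^{(2)}(x)+1$.

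There are at most $d$ conditions. For a two-point group of the second kind, write them as a value and a difference quotient. The right sides are then bounded. The coefficient rows converge to those of a Hermite problem, which are independent by Lemma 5.2. Hence there are solutions $\beta_a$ of bounded norm.

The functions $\beta_a'\phi$ are equicontinuous, as are their second derivatives when $d\ge3$. Therefore $\beta_a'\phi\ge g$ on a fixed neighborhood of each limit of the first or third kind. For large $a$, the vector $\beta_a$ meets all the requirements on $S_a$, a contradiction. ∎

#### 5.2.3 Oscillation and Smoothing

**Lemma 5.4.** *For any distribution of $X$, any interval $J$ and any even $p\ge2$,*

$$E\,\omega(J)^p\le K_pn^{-p/2}E\,P_n(J)^{p/2}.$$

*In particular, $E\|U\|_\infty\le K/\sqrt n$. For $P\in\mathcal P$, with $|J|$ the length of $J$,*

$$E\,\omega(J)\le K\sqrt{|J|/n},\qquad\big(E\,\omega(J)^p\big)^{1/p}\le K_p\sqrt{(|J|+1/n)/n}.$$

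Proof: The first inequality is the maximal inequality of van der Vaart and Wellner (1996, Theorem 2.14.1), applied to the VC class of subintervals of $J$ with envelope $1_J$. The others follow by taking $J=\mathbb R$, by taking $p=2$, and from the binomial moment bound $EP_n(J)^{p/2}\le K_p(P(J)+1/n)^{p/2}$. ∎

Fix a smooth kernel $\psi$ with compact support in $(0,1)$, integral one, and vanishing moments of orders $1,\dots,s$. Write $g_u(t)=\int g(t+ux)\psi(x)\,dx$.

**Lemma 5.5.** *For $t\in[0,1]$ and $0<u\le1$:*

*(a) $|G(t)-G_u(t)|\le Ku^{s-1}\omega([t,t+u])$.*

*(b) $|G_u^{(i)}(t)|\le K\|U\|_\infty$ for $i<s$.*

*(c) $|G_u^{(i)}(t)|\le Ku^{s-1-i}\omega([t,t+u])$ for $s\le i\le k$.*

*(d) If $s\le k$, the oscillation of $G_u^{(k-1)}$ on $[x,y]\subset[0,1]$ is at most $Ku^{s-k}\omega([x,y+u])$.*

Proof: Expand $G$ at $t$ to degree $s-1$, using $U(t)$ as its last derivative. The remainder on $[t,t+u]$ is at most $u^{s-1}\omega([t,t+u])$, and the kernel reproduces the polynomial. This gives (a). Part (b) follows from $G_u^{(i)}=(I^{s-1-i}U)_u$. For $i\ge s$,

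$$G_u^{(i)}(t)=(-u)^{s-1-i}\int\big(U(t+ux)-U(t)\big)\psi^{(i-s+1)}(x)\,dx,$$

which gives (c). Part (d) follows from (c) if $s<k$, and from $G_u^{(k-1)}=U_u$ if $s=k$. ∎
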